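# POINTWISE CURVATURE AND THE ENVELOPE-LIKE EFFECT FOR SET-VALUED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the second-order necessary conditions of Páles and Zeidan, a convex set-valued control constraint contributes the integral of its pointwise curvature. A state constraint $k(t,x(t))\in S(t)$ contributes a weaker, envelope-like term, which also involves neighboring times. We determine when the pointwise curvature can be used for the state constraint too. We consider strongly normal problems with $C^2$ data that satisfy a first-order inward pointing condition. No regularity of the boundaries of the convex sets $S(t)$, and no structure of the contact set, is assumed. The replacement is valid for all such problems in which the distance to the constraint is semiconvex in time with modulus $\omega$ if and only if $\int_0^1(\tau\omega(\tau))^{-1/2}d\tau=\infty$. For constant $S$, it is valid if the velocity of $k$ along the optimal trajectory has bounded variation or has modulus of continuity $\tau\log^2(1/\tau)$, and the exponent $2$ cannot be increased. For a constraint of order two, it can fail even if $S$ is constant and all the functions are polynomials.

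**Key words.** second-order necessary conditions, state constraints, envelope-like effect, semiconvexity, maximal function

**AMS subject classifications.** 49K15, 49J53

**1. Introduction.** We study the weak local minima $(\hat x,\hat u)$ of the following problem on $[0,1]$:

$$(\mathcal{CP})\qquad\begin{aligned}&\text{Minimize }\ \ell(x(0),x(1))\ \text{ subject to }\ a(x(0),x(1))\in R,\quad b(x(0),x(1))=0,\\&\dot x=f(t,x,u),\quad g(t,x,u)\in Q(t),\quad h(t,x,u)=0\quad\text{for a.e. }t,\\&k(t,x(t))\in S(t)\subset\mathbb R^\kappa\quad\text{for all }t.\end{aligned}$$

Here $x$ is absolutely continuous, $u$ is essentially bounded, and the sets $R$, $Q(t)$, $S(t)$ are closed and convex with nonempty interior. A hat indicates evaluation along $(\hat x,\hat u)$. The sets of continuous and of essentially bounded selections of a set-valued map are denoted by $\mathrm{sel}_C$ and $\mathrm{sel}_\infty$. We write $\delta^*(\cdot|\mathbf Q)$ for the support function of a set $\mathbf Q$ and $N(x|\mathbf Q)$ for its normal cone.

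DEFINITION. Let $\mathbf Q$ be a convex set in a normed space and $x\in\mathbf Q$. The *second-order admissible variation set* $V(x,d|\mathbf Q)$ consists of those $w$ for which $x+\varepsilon d+\varepsilon^2w'\in\mathbf Q$ whenever $\varepsilon>0$ and $\|w'-w\|$ are small enough. It is open and convex. The *critical cone* $C(x|\mathbf Q)$ is the set of directions $d$ for which it is nonempty.

Páles and Zeidan [PZ03] proved that, along a critical arc $(\delta x,\delta u)$, the second variation of a suitable Lagrangian is bounded below by twice a sum of support functions of such sets. Put $d:=\hat k_x\delta x$ and let $\mu$ be the measure multiplier. The state constraint enters through

$$I_{\rm env}(\mu):=\delta^*\big(\mu\,|\,V(\hat k,d\,|\,\mathrm{sel}_C(S))\big).$$

The mixed constraint enters through an integral whose integrand at time $t$ depends only on the set $Q(t)$ and the data at that time. The corresponding expression for the state constraint would be

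$$I_{\rm pt}(\mu):=\int_{[0,1]}\delta^*\Big(\frac{d\mu}{d|\mu|}(t)\,\Big|\,V(\hat k(t),d(t)\,|\,S(t))\Big)\,d|\mu|(t).$$

In the notation of [PZ03], these are the integrals of $\overline{\rm co}\,\mathbb E$ and of $\overline{\rm co}\,\mathbf E$, respectively; see also [PZ98], [PZ00]. We always have $I_{\rm env}\le I_{\rm pt}$, so the second term gives the stronger condition. The difference is the envelope-like effect of Kawasaki [Kaw88] (see also [Com90]). For instance, if $S(t)=\mathbb R_-$, $\hat k(t)=-t^2$, $d(t)=2t$, and $\mu=\delta_0$, then $I_{\rm env}=-1$ and $I_{\rm pt}=0$.

The presence of both kinds of terms in one inequality raises a question:

- If the control can push the state into the constraint set, may $I_{\rm env}$ be replaced by $I_{\rm pt}$?

The answer depends on regularity in time. In the statement below, $(R_1)$–$(R_3)$ are smoothness, convexity, and strong normality assumptions. Condition $(R_4)$ asks for an inward pointing velocity of bounded variation that is compatible with the mixed constraints. Condition $(S_\omega)$ says that the functions $t\mapsto\operatorname{dist}(\hat k(t)+y,S(t))$ are semiconvex with modulus $\omega$ after a fixed convex function is added. Precise formulations are given in sections 2 and 4.

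THEOREM 1.1. *Let $\omega$ be a concave modulus of continuity. The replacement of $I_{\rm env}$ by $I_{\rm pt}$ is valid at every weak local minimum of every problem $(\mathcal{CP})$ satisfying $(R_1)$–$(R_4)$ and $(S_\omega)$ if and only if*

$$\int_0^1\frac{d\tau}{\sqrt{\tau\,\omega(\tau)}}=\infty.\tag{1.1}$$

The same integral governs the strong maximum principle of Vázquez [Vaz84]. When it converges, we construct problems in which every pointwise curvature vanishes, the multiplier is absolutely continuous, and $I_{\rm env}$ gives the exact threshold of optimality.

The closest earlier results concern finitely many inequalities. Assuming linear independence and finitely many junction times, Bonnans and Hermant [BH09] showed that first-order constraints produce no extra term; see also [BVD13], [BDP14]. This is related to polyhedricity [Mig76], a property that curved sets lack. For general constraint sets, Hoehener [Hoe12] uses second-order tangents to the set of feasible pairs, which are not pointwise objects. Strong minima under inequality constraints are treated in [FO18]. Christof and Wachsmuth [CW18] obtain abstract no-gap conditions through a curvature functional, which they evaluate for polyhedric sets, second-order regular sets, and bang-bang problems. Like them, we allow second-order corrections that are unbounded. To our knowledge, neither a pointwise term for arbitrary convex state constraints nor the threshold (1.1) has appeared before. Apart from the examples, we deal only with necessary conditions, for the critical arcs of [PZ03].

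Section 2 fixes the setting and collects what we need from [PZ03]. In section 3, condition (1.1) is used to majorize the violation of the state constraint by a function of small energy. Section 4 turns this majorant into a control variation and proves the sufficiency of (1.1). The examples of section 5 prove its necessity, treat constant $S$, and show that the new condition excludes candidates that the old one accepts.

**2. Auxiliary results.** The closed ball of radius $\rho$ about the origin is denoted by $B_\rho$. Products of function spaces carry the maximum norm. We make the following assumptions about the admissible pair $\hat z=(\hat x,\hat u)$.

- $(R_1)$ The functions $\ell,a,b$ are $C^2$. On a tube around $\hat z$, the functions $f,g,h$ are measurable in $t$ and $C^2$ in $(x,u)$. They are bounded together with these derivatives, and the second derivatives have a modulus of continuity in $(x,u)$ independent of $t$. The functions $k,k_x,k_{xx}$ are continuous, and $\hat k_x$ is Lipschitz.
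- $(R_2)$ The sets $R,Q(t),S(t)$ are closed and convex with nonempty interior, $Q$ is measurable, and $S$ is lower semicontinuous.
- $(R_3)$ The matrix $\hat h_u\hat h_u^T$ has an essentially bounded inverse. There exist $u_*\in\mathcal L^\infty$ and $\rho>0$ such that $\hat h_uu_*=0$ and $\hat g+\hat g_uu_*+B_\rho\subset Q$ almost everywhere.

*Remark* 2.1. Condition $(R_3)$ is equivalent to the strong normality condition (4.2) of [PZ03] together with $\operatorname{int}\mathrm{sel}_\infty(Q)\ne\emptyset$. The tangent fields required there are obtained by adding $\pm\rho$ times the coordinate vectors to $\hat g_uu_*$. Conversely, a small multiple of the function $\mathbb A(v,0)$ of [PZ03, (4.23)], with $\hat g+v\in\operatorname{int}\mathrm{sel}_\infty(Q)$, serves as $u_*$.

For $z=(x,u)$ near $\hat z$ in $Z:=\mathcal C\times\mathcal L^\infty$, define

$$\begin{aligned}\mathbf G(z)&:=\big(\ell(x(0),x(1)),\ a(x(0),x(1)),\ g(\cdot,x,u)\big),\qquad \mathbf k(z):=k(\cdot,x),\\ \mathbf H(z)&:=\Big(b(x(0),x(1)),\ h(\cdot,x,u),\ \int_0^{\cdot} f(t,x,u)\,dt-x+x(0)\Big),\end{aligned}$$

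and put $\mathbf Q:=(-\infty,\hat\ell\,]\times R\times\mathrm{sel}_\infty(Q)$. The last component of $\mathbf H$ takes values in the continuous functions vanishing at $0$. These three maps are $C^2$. The last two components of $\hat{\mathbf H}'$ are jointly onto, as one sees by using a right inverse of $\hat h_u$ and solving a linear Volterra equation. Hence the range of $\hat{\mathbf H}'$ has finite codimension and is closed.

An arc $\delta z=(\delta x,\delta u)$ is *critical* if

$$\hat{\mathbf H}'\delta z=0,\qquad \hat{\mathbf G}'\delta z\in C(\hat{\mathbf G}|\mathbf Q),\qquad d:=\hat k_x\delta x\in C(\hat k\,|\,\mathrm{sel}_C(S)).$$

These are conditions $(C_1)$–$(C_7)$ of [PZ03]. By $(R_1)$, the function $d$ is then Lipschitz.

Put $\mathcal H:=p^Tf+\varphi^Tg+\psi^Th$ and $\mathcal B:=\lambda\ell+\alpha^Ta+\beta^Tb$. A *multiplier* is a nonzero tuple $(\lambda,\alpha,\beta,p,\varphi,\psi,\mu)$, where $p$ is absolutely continuous, $\varphi,\psi$ are integrable, and $\mu$ is a vector measure, such that

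$$\lambda\ge0,\quad\alpha\in N(\hat a|R),\quad\varphi(t)\in N(\hat g(t)|Q(t))\ \text{ a.e.},\quad\frac{d\mu}{d|\mu|}(t)\in N(\hat k(t)|S(t))\ \ |\mu|\text{-a.e.},$$

$$\dot p^T=-\hat{\mathcal H}_x,\quad\hat{\mathcal H}_u=0,\quad-p(0)=\hat{\mathcal B}_{x_0}^T+\int_{[0,1]}\hat k_x^Td\mu,\quad p(1)=\hat{\mathcal B}_{x_1}^T.$$

Here and below, $\hat{\mathcal H}$ is evaluated with $p(t)+\int_{]t,1]}\hat k_x^Td\mu$ in place of $p$. For a multiplier and a critical arc, set

$$\begin{aligned}\mathcal L''&:=\hat{\mathcal B}''(\delta x(0),\delta x(1))+\int_{[0,1]}\hat k''(t;\delta x)^Td\mu+\int_0^1\hat{\mathcal H}''(t;\delta x,\delta u)\,dt,\\ I_0&:=\delta^*\big(\alpha\,|\,V(\hat a,\hat a'\delta z|R)\big)+\int_0^1\delta^*\big(\varphi(t)\,|\,V(\hat g(t),\hat g'(t)\delta z(t)|Q(t))\big)\,dt.\end{aligned}$$

THEOREM 2.1 (see [PZ03, Theorem 4.1]). *If $\hat z$ is a weak local minimum satisfying $(R_1)$–$(R_3)$, then every critical arc admits a multiplier with*

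$$\mathcal L''\ge2I_0+2I_{\rm env}(\mu).\tag{2.1}$$

We say that the *pointwise rule* holds at $\hat z$ if every critical arc admits a multiplier with

$$\mathcal L''\ge2I_0+2I_{\rm pt}(\mu).\tag{2.2}$$

This is the replacement meant in Theorem 1.1.

The next statement is established in the proof of [PZ03, Theorem 4.1]; see formulas (4.16)–(4.27) there and the computations that follow them.

LEMMA 2.2. *Assume $(R_1)$–$(R_3)$. Let the functionals $v^*=(\lambda,\alpha,\varphi)\in N(\hat{\mathbf G}|\mathbf Q)$, $\mu\in N(\hat k|\mathrm{sel}_C(S))$, and $y^*$, not all zero, satisfy*

$$v^*\circ\hat{\mathbf G}'+\mu\circ\hat{\mathbf k}'+y^*\circ\hat{\mathbf H}'=0.\tag{2.3}$$

*Then $\varphi$ is given by an integrable function, and $(\lambda,\alpha,\varphi,\mu)$ extends to a multiplier for which*

$$\mathcal L''=\langle v^*,\hat{\mathbf G}''(\delta z)\rangle+\langle\mu,\hat{\mathbf k}''(\delta z)\rangle+\langle y^*,\hat{\mathbf H}''(\delta z)\rangle.\tag{2.4}$$

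THEOREM 2.3 (see [PZ00], [PZ03, Theorem 2.3]). *Let $Q$ be a measurable map with closed convex values on a space with a complete finite measure $\nu$. If $x\in\mathrm{sel}_\infty(Q)$, $d\in C(x|\mathrm{sel}_\infty(Q))$, and $\xi\in\mathcal L^1(\nu)$, then*

$$\delta^*\big(\xi\,|\,V(x,d|\mathrm{sel}_\infty(Q))\big)=\int\delta^*\big(\xi(t)\,|\,V(x(t),d(t)|Q(t))\big)\,d\nu(t).$$

We also need two elementary facts.

LEMMA 2.4. *Let $\mathbf Q$ be convex, $y\in V:=V(x,d|\mathbf Q)$, $q\in\mathbf Q$, and $\sigma\ge0$.*

(i) *If $y_\varepsilon=x+\varepsilon d+\varepsilon^2(y+\sigma(q-x))+o(\varepsilon^2)$, then $y_\varepsilon\in(1-\sigma\varepsilon^2)\mathbf Q+\sigma\varepsilon^2q$ for small $\varepsilon$.*

(ii) *If $\delta^*(x^*|V)<\infty$, then $x^*\in N(x|\mathbf Q)$ and $\langle x^*,d\rangle=0$.*

*Proof.* We have $(y_\varepsilon-\sigma\varepsilon^2q)/(1-\sigma\varepsilon^2)=x+\varepsilon d+\varepsilon^2y+o(\varepsilon^2)$, which gives (i). The same computation gives $V+\sigma(q-x)\subset V$. Replacing $\varepsilon$ by $\varepsilon\pm\sigma\varepsilon^2$ gives $V\pm\sigma d\subset V$. These inclusions imply (ii). □

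By (ii), the orthogonality relations in [PZ03, (4.7)–(4.9)] follow from either (2.1) or (2.2), so we do not list them separately.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $\Omega(\tau):=\tau\omega(\tau)$. As in [CS04], a function $\phi$ on $[0,1]$ is called *$\omega$-semiconvex* if

$$\phi((1-s)t_0+st_1)\le(1-s)\phi(t_0)+s\phi(t_1)+s(1-s)\,\Omega(|t_1-t_0|)\qquad(s,t_0,t_1\in[0,1]).$$

This holds if $\dot\phi$ has modulus of continuity $\omega$, and it is preserved under suprema. Our assumption on regularity in time is the following.

- $(S_\omega)$ There is a convex Lipschitz function $\Lambda$ on $[0,1]$ such that $t\mapsto\operatorname{dist}(\hat k(t)+y,S(t))+\Lambda(t)$ is $\omega$-semiconvex for every $y\in\mathbb R^\kappa$.

It can be verified by means of the formula

$$\operatorname{dist}(\hat k(t)+y,S(t))=\sup_{|\xi|\le1}\big[\xi^T(\hat k(t)+y)-\delta^*(\xi|S(t))\big].\tag{2.5}$$

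The second derivative $\Lambda''$ is a finite nonnegative measure on $(0,1)$.

**3. Majorants of small energy.** Condition (1.1) enters the proof of Theorem 4.1 only through the following capacity estimate. The *gaps* of a compact set $K\subset[0,1]$ are the components of $[0,1]\setminus K$.

LEMMA 3.1. *Assume (1.1). Let $K\subset[0,1]$ be a compact set containing $0$ and $1$, let $\nu$ be a finite nonnegative measure, and let $\eta>0$. Then there are arbitrarily small $\tau>0$ for which some Lipschitz function $\chi:[0,1]\to[0,1]$ satisfies*

$$\chi=1\ \text{ on }\{\operatorname{dist}(\cdot,K)\ge\tau\},\qquad\int_K\chi\,d\nu+\Omega(\tau)\int_0^1\dot\chi^2dt\le\eta.$$

*Proof.* The maximal function

$$\nu^*(t):=1+\sup_{r>0}\frac{\nu(K\cap(t-r,t+r))}{2r}$$

is finite outside $K$. By the Hardy–Littlewood inequality [Ste70], the set $\{t\in[0,1]:\nu^*(t)>s\}$ has Lebesgue measure $O(1/s)$. Hence $\sqrt{\nu^*}$ is integrable on $[0,1]$.

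For $\tau>0$, the set $Z_\tau:=\{t\in[0,1]:\operatorname{dist}(t,K)=\tau\}$ is finite. Put $n(\tau):=\sum_{t\in Z_\tau}\sqrt{\nu^*(t)}$. Changing variables on each half of each gap, we get

$$\int_0^1n(\tau)\,d\tau=\int_{[0,1]\setminus K}\sqrt{\nu^*(t)}\,dt<\infty.$$

Together with (1.1), this shows that $\liminf_{\tau\to0}\sqrt{\Omega(\tau)}\,n(\tau)=0$.

For $t\in Z_\tau$, put $r_t:=\sqrt{\Omega(\tau)/\nu^*(t)}$. Let $\chi$ be the maximum of the indicator function of $\{\operatorname{dist}(\cdot,K)\ge\tau\}$ and the functions $s\mapsto(1-|s-t|/r_t)^+$, $t\in Z_\tau$. The boundary of that set lies in $Z_\tau$, so $\chi$ is continuous and piecewise linear. Moreover,

$$\int_K\chi\,d\nu+\Omega(\tau)\int_0^1\dot\chi^2dt\le\sum_{t\in Z_\tau}\Big(2r_t\nu^*(t)+\frac{2\Omega(\tau)}{r_t}\Big)=4\sqrt{\Omega(\tau)}\,n(\tau).\qquad□$$

Now let $d\in C(\hat k|\mathrm{sel}_C(S))$ be Lipschitz, and let $\nu$ be a finite measure with $\nu\ge dt+\delta_0+\delta_1+\Lambda''$. Denote by $V_\nu$ the set $V(\hat k,d|\mathrm{sel}_\infty(S))$ formed in $\mathcal L^\infty(\nu)$. It contains $V(\hat k,d|\mathrm{sel}_C(S))$ and is therefore nonempty. Define

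$$P(w):=\inf\{\|w-w_0\|_{\mathcal L^1(\nu)}:w_0\in V_\nu\}.$$

This function is convex and $1$-Lipschitz on $\mathcal L^1(\nu)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ below refer to Lebesgue measure.

THEOREM 3.2. *Assume $(R_2)$, $(S_\omega)$, and (1.1). For every continuous $w:[0,1]\to\mathbb R^\kappa$, there are a sequence of numbers $\varepsilon\to0+$ and Lipschitz functions $\theta_\varepsilon$ such that*

$$\operatorname{dist}\big(\hat k(t)+\varepsilon d(t)+\varepsilon^2w(t),S(t)\big)\le\theta_\varepsilon(t)\qquad(t\in[0,1]),\tag{3.1}$$

$$\int\theta_\varepsilon\,d\nu\le(P(w)+o(1))\varepsilon^2,\qquad\|\theta_\varepsilon\|_\infty+\|\dot\theta_\varepsilon\|_2=o(\varepsilon),\qquad\|\dot\theta_\varepsilon\|_\infty\to0.\tag{3.2}$$

*Proof.* Denote the left-hand side of (3.1) by $\phi(t)$. Since $d$ is critical, there is an $M>0$ such that $\phi\le M\varepsilon^2$ on $[0,1]$ for all small $\varepsilon$. Fix $\eta\in(0,1)$. Constants $C$ in this proof do not depend on $\eta$ or $\varepsilon$.

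Choose $w_0\in V_\nu$ with $\|w-w_0\|_{\mathcal L^1(\nu)}\le P(w)+\eta$. Outside one $\nu$-null set we have $\phi\le\varepsilon^2|w-w_0|$ for all small rational $\varepsilon$, and hence for all small $\varepsilon$. Approximate $|w-w_0|$ in $\mathcal L^1(\nu)$ by a nonnegative Lipschitz function, and add $\eta$. By Chebyshev's inequality and inner regularity, we obtain a Lipschitz function $\zeta\ge0$ and a compact set $K$ such that

$$\int\zeta\,d\nu\le P(w)+C\eta,\qquad\nu([0,1]\setminus K)\le\eta,\qquad\phi\le\varepsilon^2\zeta\ \text{ on }K\text{ for all small }\varepsilon.\tag{3.3}$$

In particular, $0,1\in K$.

Apply Lemma 3.1 with $\eta^5$ in place of $\eta$, taking $\tau$ as small as is needed below. Put $\varepsilon:=\eta^{-2}\sqrt{\Omega(\tau)}$ and $l:=\tau/\eta$. The concavity of $\omega$ gives $\omega(1)l^2\le\Omega(l)\le\eta^{-2}\Omega(\tau)$. Thus

$$\Omega(l)\le\eta^2\varepsilon^2,\qquad l\le C\eta\varepsilon,\qquad\int\chi\,d\nu\le2\eta,\qquad\varepsilon^2\|\dot\chi\|_2^2\le\eta.\tag{3.4}$$

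Define $G:=0$ on $K$. On each gap, let $G$ be the affine interpolant of $\Lambda$ between the endpoints, minus $\Lambda$. Then $G$ is nonnegative and Lipschitz. We claim that

$$\phi(t)\le\varepsilon^2(\zeta(t)+C\eta)+G(t)\qquad\text{if }\operatorname{dist}(t,K)<\tau.\tag{3.5}$$

On $K$ this follows from (3.3). Otherwise $t$ lies in a gap $(t_0,t_1)$, and by symmetry we may assume that $t-t_0<\tau$. Put $t':=\min(t_1,t_0+l)$ and write $t=(1-s)t_0+st'$. Either $t'\in K$ or $s<\eta$. In both cases (3.3), the bound $\phi\le M\varepsilon^2$, and the continuity of $\zeta$ give

$$(1-s)\phi(t_0)+s\phi(t')\le\varepsilon^2(\zeta(t)+C\eta).$$

Now use $(S_\omega)$ with the fixed vector $y:=\varepsilon d(t)+\varepsilon^2w(t)$. Since $d$ is Lipschitz, $w$ is continuous, and $l\le C\eta\varepsilon$, the function $\varepsilon d+\varepsilon^2w$ differs from $y$ by at most $C\eta\varepsilon^2$ on $[t_0,t']$. Therefore

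$$\phi(t)\le(1-s)\phi(t_0)+s\phi(t')+C\eta\varepsilon^2+\Omega(l)+\big[(1-s)\Lambda(t_0)+s\Lambda(t')-\Lambda(t)\big].$$

The bracket is at most $G(t)$ because $\Lambda$ is convex. This proves (3.5).

Put $G_\varepsilon:=\min(G,M\varepsilon^2)$. On each gap $J$ we have $G''=-\Lambda''$, and $G_\varepsilon$ vanishes at the endpoints. Hence

$$\int_J\dot G_\varepsilon^2\,dt=\int_J\dot G_\varepsilon\dot G\,dt=\int_JG_\varepsilon\,d\Lambda''\le M\varepsilon^2\nu(J).$$

Consequently, both $\|\dot G_\varepsilon\|_2^2$ and $\int G_\varepsilon\,d\nu$ are at most $M\eta\varepsilon^2$.

By (3.5) and the bound $\phi\le M\varepsilon^2$, the function

$$\vartheta:=\varepsilon^2(\zeta+C\eta+M\chi)+G_\varepsilon$$

majorizes $\phi$ everywhere. By (3.3) and (3.4), for small $\tau$ it satisfies

$$\int\vartheta\,d\nu\le(P(w)+C\eta)\varepsilon^2,\qquad\|\dot\vartheta\|_2\le C\sqrt\eta\,\varepsilon.$$

To make the derivative uniformly small, extend $\vartheta$ by the constant $\vartheta(1)$ to the right and set

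$$\theta_\varepsilon(t):=\varepsilon^{-2}\int_t^{t+\varepsilon^2}\vartheta(s)\,ds+\varepsilon\|\dot\vartheta\|_2.$$

The Cauchy–Schwarz inequality gives

$$\vartheta\le\theta_\varepsilon\le\vartheta+C\sqrt\eta\,\varepsilon^2,\qquad\|\dot\theta_\varepsilon\|_2\le C\sqrt\eta\,\varepsilon,\qquad\|\dot\theta_\varepsilon\|_\infty\le C\sqrt\eta.$$

Also $\|\theta_\varepsilon\|_\infty\le\|\theta_\varepsilon\|_1+\|\dot\theta_\varepsilon\|_2$. Letting $\eta\to0$, with $\tau$ chosen so that $\varepsilon\to0$, we obtain (3.1) and (3.2). □

**4. Main results.** The inward pointing condition reads as follows.

- $(R_4)$ There exist $v\in\mathcal L^\infty$, a function $e$ of bounded variation, and $\rho>0$ such that $e=\hat f_uv$ and $\hat h_uv=0$ almost everywhere,
$$\hat k(t)+\hat k_x(t)e(t)+B_\rho\subset S(t)\quad\text{for all }t,\tag{4.1}$$
and, for a.e. $t$,
$$y+s\,\hat g_u(t)v(t)\in Q(t)\quad\text{whenever }y\in Q(t),\ |y-\hat g(t)|\le\rho,\ |s|\le\rho.\tag{4.2}$$

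Condition (4.2) holds where $\hat g_uv=0$ and where the mixed constraint is uniformly inactive. In the absence of mixed constraints, $(R_4)$ holds if $\hat f_u$ has bounded variation and $\hat k_x\hat f_u$ is uniformly surjective. Surjectivity is not required, however: a scalar control may suffice for any $\kappa$.

Let $|de|$ be the Stieltjes measure of the variation of $e$, and put

$$\nu:=dt+\delta_0+\delta_1+\Lambda''+|de|.$$

THEOREM 4.1. *Let $\hat z$ be a weak local minimum of $(\mathcal{CP})$ satisfying $(R_1)$–$(R_4)$ and $(S_\omega)$, where $\omega$ satisfies (1.1). Then every critical arc admits a multiplier for which (2.2) holds and $\mu$ has a bounded density with respect to $\nu$.*

*Proof.* Fix a critical arc $\delta z$. If $\hat{\mathbf H}'$ is not onto, then some $y^*\ne0$ annihilates its range. We choose the sign so that $\langle y^*,\hat{\mathbf H}''(\delta z)\rangle\ge0$ and apply Lemma 2.2 with $v^*=0$ and $\mu=0$. From now on, we assume that $\hat{\mathbf H}'$ is onto.

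Let $\mathbf V:=V(\hat{\mathbf G},\hat{\mathbf G}'\delta z|\mathbf Q)$. Choose $q_*$, $k_*$, and a number $\rho>0$ that works in $(R_3)$ and $(R_4)$, such that $q_*+B_\rho\subset\mathbf Q$ and $k_*+B_\rho\subset\mathrm{sel}_C(S)$. For $\mathbf F\in\{\mathbf G,\mathbf H,\mathbf k\}$ and $\bar z\in Z$, write

$$\mathbf F_2(\bar z):=\hat{\mathbf F}'\bar z+\tfrac12\hat{\mathbf F}''(\delta z).$$

In Steps 1–3 we find a constant $N_0$ for which the system

$$\begin{gathered}\mathbf H_2(\bar z)=0,\qquad\mathbf G_2(\bar z)=y+\sigma(q_*-\hat{\mathbf G}),\qquad\mathbf k_2(\bar z)=w+\sigma(k_*-\hat k),\\ y\in\mathbf V,\qquad w\in\mathcal C,\qquad\sigma>N_0P(w)\end{gathered}\tag{4.3}$$

has no solution. Step 4 is a separation argument.

Suppose that $(\bar z,y,w,\sigma)$ solves (4.3). Let $\varepsilon$ run through the sequence that Theorem 3.2 provides for $w$, and put

$$\theta:=\theta_\varepsilon/\rho,\qquad z^0=(x^0,u^0):=\hat z+\varepsilon\,\delta z+\varepsilon^2\bar z.$$

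By Taylor's formula and Lemma 2.4(i),

$$\mathbf H(z^0)=o(\varepsilon^2),\qquad\mathbf G(z^0)+B_{\rho\sigma\varepsilon^2}\subset\mathbf Q.\tag{4.4}$$

We write $O_P$ for any quantity whose norm is at most $(CP(w)+o(1))\varepsilon^2$, where $C$ does not depend on $(\bar z,y,w,\sigma)$ or on $N_0$.

*Step* 1: *The state constraint.* Put $X(t):=\int_0^t\dot\theta e\,ds$ and $x:=x^0+X$. Integration by parts gives

$$X(t)=\theta(t)e(t)-\theta(0)e(0)-\int_0^t\theta\,de.$$

By (3.2) and the definition of $\nu$,

$$\|X-\theta e\|_\infty+\|X\|_1+|X(1)|=O_P,\qquad X(0)=0,\qquad\|X\|_\infty=o(\varepsilon).\tag{4.5}$$

Hence, uniformly in $t$,

$$k(t,x)=\hat k+\varepsilon d+\varepsilon^2w+\sigma\varepsilon^2(k_*-\hat k)+\theta\,\hat k_xe+O_P.$$

By (3.1), we can write $\hat k+\varepsilon d+\varepsilon^2w=\pi+\theta r$, where $\pi(t)\in S(t)$ and $|r(t)|\le\rho$. Since $(\theta+\sigma\varepsilon^2)(\pi-\hat k)=o(\varepsilon^2)$, we obtain

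$$k(t,x)=\big[(1-\theta-\sigma\varepsilon^2)\pi+\theta(\hat k+\hat k_xe+r)+\sigma\varepsilon^2k_*\big]+O_P.\tag{4.6}$$

By (4.1) and convexity, the ball of radius $\rho\sigma\varepsilon^2$ about the point in brackets is contained in $S(t)$.

*Step* 2: *The mixed constraints.* Put

$$\Delta(t):=|X(t)|+|\dot\theta(t)|\big(\|z^0-\hat z\|+|\dot\theta(t)|\big).$$

By (3.2) and (4.5), $\|\Delta\|_\infty\to0$ and $\|\Delta\|_1=O_P$. We look for a control of the form $u=u^0+\dot\theta v+u'$ with $\|u'\|_\infty\to0$. For $F\in\{f,g,h\}$, assumption $(R_1)$ gives

$$\big|F(t,x,u)-F(t,x^0,u^0)-\hat F_u(\dot\theta v+u')\big|\le C_1\Delta+o(1)|u'|,\tag{4.7}$$

where $C_1$ depends only on the data. Set

$$\hat h_u^\dagger:=\hat h_u^T(\hat h_u\hat h_u^T)^{-1},\qquad C_2:=2C_1(1+\|\hat g_u\hat h_u^\dagger\|_\infty),\qquad C_3:=(C_2+1)/\rho,$$

and take

$$u':=C_3\Delta\,u_*+\hat h_u^\dagger q,\qquad|q(t)|\le2C_1\Delta(t).$$

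For small $\varepsilon$, the right-hand side of (4.7) is then at most $2C_1\Delta$.

Since $\hat h_u(\dot\theta v+u')=q$, the map $q\mapsto q-h(t,x,u)+h(t,x^0,u^0)$ sends the ball $|q|\le2C_1\Delta(t)$ into itself for a.e. $t$. Its derivative is uniformly $o(1)$, so it is a contraction. Its fixed point is measurable in $t$, being the limit of the iterates of $0$. With this choice of $q$,

$$h(t,x,u)=h(t,x^0,u^0).\tag{4.8}$$

Put $g^1:=g(t,x^0,u^0)+\dot\theta\,\hat g_uv$. Then $g^1\to\hat g$ uniformly, and $g^1+B_{\rho\sigma\varepsilon^2}\subset Q(t)$ by (4.4) and (4.2). By (4.7),

$$\big|g(t,x,u)-(1-C_3\Delta)g^1-C_3\Delta(\hat g+\hat g_uu_*)\big|\le C_2\Delta+C_3\Delta|g^1-\hat g|\le\rho\,C_3\Delta.$$

Thus $(R_3)$ yields $g(t,x,u)\in(1-C_3\Delta)g^1+C_3\Delta\,Q(t)$, and so

$$g(t,x,u)+B_{\rho\sigma\varepsilon^2/2}\subset Q(t)\quad\text{for a.e. }t.\tag{4.9}$$

*Step* 3: *The equality constraints.* The pair $z:=(x,u)$ tends to $\hat z$ in $Z$. Since $\dot X=\dot\theta\hat f_uv$, estimate (4.7) gives

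$$\|f(\cdot,x,u)-f(\cdot,x^0,u^0)-\dot X\|_1=O_P.$$

By (4.5), the values of $\ell,a,b$ at $z$ and at $z^0$ differ by $O_P$. Together with (4.4) and (4.8), this shows that $\mathbf H(z)=O_P$. By Lyusternik's theorem [IT79, section 0.2], there is a pair $\tilde z$ with

$$\mathbf H(\tilde z)=0,\qquad\|\tilde z-z\|\le C\|\mathbf H(z)\|=O_P.$$

By (4.4), (4.6), and (4.9), the point $(\mathbf G(\tilde z),\mathbf k(\tilde z))$ lies within $(C_4P(w)+o(1))\varepsilon^2$ of the center of a ball of radius $\rho\sigma\varepsilon^2/2$ contained in $\mathbf Q\times\mathrm{sel}_C(S)$. (For the state constraint, this is understood at each $t$ separately.) The constant $C_4$ does not depend on the solution of (4.3).

Take $N_0:=2C_4/\rho$. For small $\varepsilon$, the pair $\tilde z$ is then admissible and its cost is strictly less than $\hat\ell$. Since $\tilde z\to\hat z$, this is a contradiction. Hence (4.3) has no solution.

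*Step* 4: *Separation.* The set

$$\mathcal O:=\big\{\big(y+\sigma(q_*-\hat{\mathbf G}),\ w+\sigma(k_*-\hat k)\big):y\in\mathbf V,\ w\in\mathcal C,\ \sigma>N_0P(w)\big\}$$

is nonempty, open, and convex. It does not meet the nonempty affine set

$$\mathcal A:=\{(\mathbf G_2(\bar z),\mathbf k_2(\bar z)):\mathbf H_2(\bar z)=0\}.$$

Hence some functional $(v^*,\mu)\ne0$ is constant on $\mathcal A$ and does not exceed this constant on $\mathcal O$. Then $v^*\circ\hat{\mathbf G}'+\mu\circ\hat{\mathbf k}'$ vanishes on the kernel of the surjective operator $\hat{\mathbf H}'$, so (2.3) holds for some $y^*$. The constant equals $\frac12\mathcal L''$, where $\mathcal L''$ denotes the right-hand side of (2.4).

Letting $\sigma$ decrease to $N_0P(w)$, we obtain a number $N_1\ge0$ such that

$$\delta^*(v^*|\mathbf V)+\langle\mu,w\rangle\le\tfrac12\mathcal L''+N_1P(w)\qquad(w\in\mathcal C).\tag{4.10}$$

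In particular, $\delta^*(v^*|\mathbf V)$ is finite, and $v^*\in N(\hat{\mathbf G}|\mathbf Q)$ by Lemma 2.4(ii).

Since $P(w)\le P(0)+\|w\|_{\mathcal L^1(\nu)}$, scaling $w$ in (4.10) gives $|\langle\mu,w\rangle|\le N_1\|w\|_{\mathcal L^1(\nu)}$. Thus $d\mu=\xi\,d\nu$ with $\xi$ bounded. By density, (4.10) extends to all $w\in\mathcal L^1(\nu)$. Take the supremum over $w\in V_\nu$, where $P$ vanishes. Theorem 2.3 yields

$$\delta^*(v^*|\mathbf V)+\int\delta^*\big(\xi(t)\,|\,V(\hat k(t),d(t)|S(t))\big)\,d\nu(t)\le\tfrac12\mathcal L''.$$

By positive homogeneity, the integral equals $I_{\rm pt}(\mu)$. Its integrand is bounded below and hence finite $\nu$-a.e. So $\xi(t)\in N(\hat k(t)|S(t))$ for $\nu$-a.e. $t$, and Lemma 2.2 produces a multiplier.

Finally, $\mathbf V$ is a product of three sets, the first of which is $\mathbb R$ or $(-\infty,0)$. Theorem 2.3 therefore gives $\delta^*(v^*|\mathbf V)=I_0$, and (2.2) follows. □

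COROLLARY 4.2. *Let $\hat z$ be a weak local minimum satisfying $(R_1)$–$(R_4)$, and let $S$ be constant. Suppose that $\hat k$ is Lipschitz and that its derivative is the sum of a function of bounded variation and a function with modulus of continuity $O(\tau\log^2(1/\tau))$ as $\tau\to0$. Then the pointwise rule holds at $\hat z$.*

*Proof.* Write $\hat k=k_1+k_2$ accordingly, and let $\dot\Lambda(t)$ be the variation of $\dot k_1$ on $[0,t]$. For $|\xi|\le1$, the function $\xi^Tk_1+\Lambda$ is convex. The function $\xi^Tk_2$ is $\omega$-semiconvex, where $\omega(\tau):=C\tau(2-\log\tau)^2$ on $(0,1]$ and $\omega:=4C$ beyond. This modulus satisfies (1.1), and $(S_\omega)$ follows from (2.5). □

The assumption on $\hat k$ holds, for example, if $k$ is $C^2$, $f$ is Lipschitz, and $\hat u$ has bounded variation.

**5. Examples.** Part (a) of the following result completes the proof of Theorem 1.1. Part (b) shows that the exponent in Corollary 4.2 is optimal. Part (c) shows that $(R_4)$ cannot be omitted.

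THEOREM 5.1. *In each of the following situations, there is a problem with a weak local minimum that satisfies $(R_1)$–$(R_3)$ and violates the pointwise rule:*

(a) *$\omega$ is any given modulus violating (1.1), $\kappa=2$, and $(R_4)$ and $(S_\omega)$ hold with $\Lambda=0$.*

(b) *$s>2$ is given, $S$ is constant, $(R_4)$ holds, and the derivative of $\hat k$ has modulus of continuity $O(\tau\log^s(1/\tau))$. Here $\kappa$ depends on $s$.*

(c) *$S$ is constant, all the functions are polynomials, and the state constraint has order two.*

All three examples consist of many small obstacles that act together, as in the "strange term" of Cioranescu and Murat [CM97]. We first describe their common structure.

Let $l_j>0$ satisfy $\sum_{j\ge0}2^jl_j=1/2$. Start from $[0,1]$, the interval of generation $0$. From each of the $2^j$ intervals of generation $j$, remove the concentric open gap of length $l_j$. This leaves a Cantor set $K$ of measure $1/2$. Let $T_j$ be the set of midpoints of the intervals of generation $j$.

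Let $m\in\{1,2\}$, and let $H_j>0$ satisfy $4^{mj}H_j\to\infty$. Multiplying $2^{-mj}$ by a sequence that tends to infinity slowly enough, we obtain numbers $\varepsilon_j$, strictly decreasing to $0$, with

$$\varepsilon_j^2\le H_j,\qquad\varepsilon_j^2/H_j\to0,\qquad2^{mj}\varepsilon_{j+1}\to\infty.\tag{5.1}$$

For $c>0$, consider the problem with free endpoints

$$(\mathcal C_m)\qquad\begin{aligned}&\text{Minimize }\int_0^1(x_2+u^2-cx_1^2)\,dt\\&\text{subject to }\ \dot x_1=0,\quad x_2^{(m)}=u,\quad(\Gamma(t),x_1,x_2(t))\in S(t).\end{aligned}$$

It takes the form $(\mathcal{CP})$ after the usual addition of state variables. Here $\Gamma$ is a continuous curve, possibly absent. The map $S$ is lower semicontinuous, and $S(t)$ is the epigraph of a convex function $\Phi(t,\cdot)$ whose Lipschitz constant is bounded in $t$. We shall arrange that $F(t,y):=\Phi(t,\Gamma(t),y)$ has the following properties:

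- $(F_1)$ $0\le F(t,y)\le y^2$.
- $(F_2)$ $F(t,y)=y^2$ if $t\in T_j$ and $\varepsilon_{j+1}\le|y|\le\varepsilon_j$.
- $(F_3)$ $F(t,y)=o(y^2)$ as $y\to0$ for every $t$, uniformly on each gap.

The zero pair is admissible and satisfies $(R_1)$–$(R_3)$. If $m=1$, it also satisfies $(R_4)$ with $v=1$.

LEMMA 5.2. *Assume $(F_1)$–$(F_3)$.*

(i) *The pointwise rule fails at the zero pair for every $c>0$.*

(ii) *The conclusion of Theorem 2.1 fails there if $c>1/2$.*

(iii) *If $c<1/2$ and $2^{mj}\varepsilon_{j+1}\to\infty$, then the zero pair is a weak local minimum.*

*Proof.* Take the arc with $\delta x_1=1$ and all other components zero, so that $d=(0,1,0)$. Let $\zeta$ be a continuous function. Since $\Phi$ is Lipschitz, $(0,0,\zeta)$ belongs to $V(\hat k,d|\mathrm{sel}_C(S))$ whenever $\zeta(t)-F(t,\varepsilon)/\varepsilon^2$ has a positive lower bound for all $t$ and all small $\varepsilon$. The choice $\zeta=2$ shows that the arc is critical.

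For any multiplier, stationarity with respect to $x_2$ shows that the last component of $\mu$ is $-\lambda\,dt$. Normals $\xi$ to $S(t)$ satisfy $|\xi|\le C|\xi_\kappa|$. Thus $\lambda=0$ would force $\mu=0$, and the whole multiplier would vanish. We may therefore take $\lambda=1$. Then $\mathcal L''=-2c$ and $I_0=0$.

By $(F_3)$, $(0,0,\eta)\in V(\hat k(t),d(t)|S(t))$ for all $t$ and all $\eta>0$. Hence $I_{\rm pt}\ge0$, which proves (i).

Next, choose a continuous $\zeta\ge0$ that equals $1$ outside finitely many gaps and has integral at most $1/2+\eta$. By $(F_1)$ and $(F_3)$, $(0,0,\zeta+\eta)\in V(\hat k,d|\mathrm{sel}_C(S))$. Hence $I_{\rm env}\ge-1/2$, which proves (ii).

For (iii), consider an admissible pair with $x_1=y$. If $y=0$, its cost is nonnegative. Suppose that $\varepsilon_{j+1}\le|y|\le\varepsilon_j$, and let $I$ be an interval of generation $j$. By $(F_2)$, $x_2\ge y^2$ at the midpoint of $I$. Expand $x_2$ about this point; for $m=2$, the linear term has integral zero over $I$. We obtain

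$$\int_I(x_2+u^2)\,dt\ge|I|y^2-|I|^{m+1/2}\|u\|_{\mathcal L^2(I)}+\|u\|^2_{\mathcal L^2(I)}\ge|I|\big(y^2-|I|^{2m}\big).$$

These intervals have length at most $2^{-j}$ and total length between $1/2$ and $1$. Also $x_2\ge0$ everywhere. Hence the cost is at least $(1/2-c)\varepsilon_{j+1}^2-4^{-mj}$, which is positive for large $j$. □

Thus, under (5.1), the term $I_{\rm env}$ detects the exact threshold $c=1/2$.

For part (b) we need a curve that separates from its supporting hyperplanes faster than quadratically. The use of rapid rotations in cyclically repeated orthogonal planes is inspired by the embeddings of Nash [Nas54] and Assouad [Ass83]. Put $L(\tau):=1-\log\tau$.

LEMMA 5.3. *Let $s>s'>2$. There are a $C^1$ curve $\Gamma$ in a Euclidean space and affine functions $A_r$, $r\in[0,1]$, with uniformly bounded coefficients, such that $A_r(\Gamma(r))=0$ and, for $t,r\in[0,1]$ with $\tau:=|t-r|>0$,*

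$$|\dot\Gamma(t)-\dot\Gamma(r)|\le C\tau L(\tau)^s,\qquad A_r(\Gamma(t))\ge\tau^2L(\tau)^{s'}.$$

*Proof.* Fix an integer $N$ with $N(s-s')>s'$, and let $D$ be large. For $n\ge0$, put

$$\lambda_n:=\exp(D^n-1),\qquad c_n:=D^{-n(s-s')}.$$

The ratio $\lambda_{n+1}/\lambda_n\ge\exp(D-1)$ exceeds any fixed power of $D$ when $D$ is large. Let $E_n(t)$ be the vector $(\cos\lambda_nt,\sin\lambda_nt)$, placed in the factor of $(\mathbb R^2)^N$ with index $n\bmod N$. Define $q_n:=\sum_{i<n}c_iE_i$, $q:=\lim q_n$, and $\Gamma(t):=(t,\Gamma_1(t),\Gamma_2(t))$, where

$$\Gamma_1:=\sum_nD^{ns}\lambda_n^{-2}\langle q_n,E_n\rangle,\qquad\Gamma_2:=\sum_nD^{ns}\lambda_n^{-2}E_n.$$

Given $\tau$, let $j$ satisfy $\lambda_j\tau\le1<\lambda_{j+1}\tau$, that is, $D^j\le L(\tau)<D^{j+1}$. Put $m_n:=\min(1,1/(\lambda_n\tau))$. Summing separately over $n\le j+1$ and $n>j+1$, we get

$$\sum_nD^{n\sigma}m_n\le3D^{(j+1)\sigma}\qquad(\sigma=s,s').\tag{5.2}$$

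The $n$th terms of $\Gamma_1$ and $\Gamma_2$ have first derivatives $O(D^{ns}/\lambda_n)$ and second derivatives $O(D^{ns})$. So $|\dot\Gamma(t)-\dot\Gamma(r)|\le C\tau\sum_nD^{ns}m_n$, and the first estimate follows from (5.2).

Now fix $r$ and put $\phi:=\Gamma_1-\langle q(r),\Gamma_2\rangle$. Since $E_i(r)\perp E_n(t)$ for $n<i<n+N$, we have

$$\phi(t)=\sum_nD^{ns}\lambda_n^{-2}\big[-c_n\cos\lambda_n(t-r)+\langle W_n(t),E_n(t)\rangle\big],$$

where

$$W_n(t):=q_n(t)-q_n(r)-\sum_{i\ge n+N}c_iE_i(r).$$

For large $D$,

$$|W_n(r)|\le2c_{n+N},\qquad|\dot W_n|\le c_{n+N}\lambda_n,\qquad|\ddot W_n|\le c_{n+N}\lambda_n^2.$$

Write $\mathcal R\phi:=\phi(t)-\phi(r)-\dot\phi(r)(t-r)$. Then

$$|\mathcal R\langle W_n,E_n\rangle|\le8c_{n+N}\lambda_n^2\tau^2m_n.$$

Indeed, this follows from Taylor's formula if $\lambda_n\tau\le1$, and by bounding the three terms of $\mathcal R$ separately otherwise.

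The cosine terms contribute the nonnegative quantities $D^{ns'}\lambda_n^{-2}(1-\cos\lambda_n\tau)$ to $\mathcal R\phi$. Keeping only the one with $n=j$ and using (5.2), we obtain, for large $D$,

$$\mathcal R\phi\ge\tau^2D^{js'}\Big(\frac14-24D^{s'-N(s-s')}\Big)\ge\frac{\tau^2L(\tau)^{s'}}{8D^{s'}}.$$

Finally, $8D^{s'}\mathcal R\phi$ is an affine function of $\Gamma(t)$ whose coefficients are bounded in $r$. We take it as $A_r$. □

*Proof of Theorem* 5.1. By Lemma 5.2 with $c=1/4$, it suffices to construct data with the stated properties that satisfy (5.1) and $(F_1)$–$(F_3)$. We shall use the inequality

$$2\varepsilon_j|y|-H_j\le y^2\varepsilon_j^2/H_j.\tag{5.3}$$

(a) Let $m=1$, with $\Gamma$ absent. Since (1.1) fails,

$$\sum_j2^j\Omega^{-1}(4^{-j})=\int_0^{\Omega^{-1}(1)}\sum_{j:\ \Omega(\tau)\le4^{-j}}2^j\,d\tau\le2\int_0^{\Omega^{-1}(1)}\frac{d\tau}{\sqrt{\Omega(\tau)}}<\infty.$$

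We can therefore choose the $l_j$ so that $l_j/\Omega^{-1}(4^{-j})\to\infty$. Then $H_j:=\Omega(l_j)/40$ satisfies $4^jH_j\to\infty$. Choose $\varepsilon_j$ as in (5.1), and put

$$F_\infty(y):=\sup_j(2\varepsilon_j|y|-H_j)^+,\qquad F_j(y):=\max\Big(F_\infty(y),\ \max_{\varepsilon_{j+1}\le\sigma\le\varepsilon_j}(2\sigma|y|-\sigma^2)\Big).$$

Each term in the definition of $F_\infty$ vanishes near $0$. So (5.1) and (5.3) give $F_\infty(y)\le y^2$ and $F_\infty(y)=o(y^2)$. Moreover,

$$F_\infty(y)\le F_j(y)\le\min\big(y^2,\ 2\varepsilon_0|y|,\ F_\infty(y)+H_j\big).$$

We also have $F_j=F_\infty$ near $0$, and $F_j(y)=y^2$ for $\varepsilon_{j+1}\le|y|\le\varepsilon_j$.

Let $S_\infty$ and $S_j$ be the epigraphs of these functions. Put $S(t):=S_\infty$ on $K$. On a gap $(t_0,t_0+l_j)$ of generation $j$, put

$$S(t):=\operatorname{cl}\big[(1-\chi(t))S_\infty+\chi(t)S_j\big],\qquad\chi(t):=\sin^2\big(\pi(t-t_0)/l_j\big).$$

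Then $S_j\subset S(t)\subset S_\infty$ on the gap, and $S(t)=S_j$ at its midpoint. Hence every $S(t)$ is the epigraph of a convex $2\varepsilon_0$-Lipschitz function, and $(F_1)$–$(F_3)$ hold.

The support functions of all these sets are finite at the same vectors $\xi$. For such a vector with $|\xi|\le1$, the function

$$t\mapsto\delta^*(\xi|S_\infty)-\delta^*(\xi|S(t))$$

vanishes on $K$. On a gap of generation $j$, it equals $\chi$ times a constant in $[0,H_j]$. There its derivative vanishes at the endpoints and has Lipschitz constant at most $2\pi^2H_j/l_j^2\le\omega(l_j)/(2l_j)$. By the concavity of $\omega$, this derivative has modulus $\omega/2$ on each closed gap. Its extension by zero to $K$ therefore has modulus $\omega$ on $[0,1]$, and it is the derivative everywhere. By (2.5), $S$ is continuous and $(S_\omega)$ holds with $\Lambda=0$.

(b) and (c). Suppose that we have a curve $\Gamma$ and affine functions $A_r$ with bounded coefficients such that

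$$A_r(\Gamma(r))=0,\qquad A_r(\Gamma(t))\ge\Psi(|t-r|)\quad(t\ne r),$$

where $\Psi$ is continuous and positive on $(0,1]$. Put $H_j:=\min_{[l_j/2,1]}\Psi$, suppose that $4^{mj}H_j\to\infty$, and choose $\varepsilon_j$ as in (5.1). Let $S$ be the epigraph of the convex Lipschitz function

$$\Phi(\gamma,y):=\sup\big\{(2\sigma|y|-\sigma^2-A_r(\gamma))^+:\ j\ge0,\ r\in T_j,\ \varepsilon_{j+1}\le\sigma\le\varepsilon_j\big\}.\tag{5.4}$$

Properties $(F_1)$ and $(F_2)$ are immediate. To check $(F_3)$, let $t$ lie in $K$ or in a gap of generation at most $J$. The terms with $j\le J$ vanish when $2|y|\le\varepsilon_{J+1}$. For $j>J$ and $r\in T_j$, we have $|t-r|\ge l_j/2$. By (5.3), the corresponding terms are at most $y^2\varepsilon_j^2/H_j$. Letting $J\to\infty$ gives $(F_3)$.

For (b), take $m=1$, the curve of Lemma 5.3, and $\Psi(\tau)=\tau^2L(\tau)^{s'}$. Let $l_j$ be proportional to $2^{-j}(j+1)^{-s''}$, where $1<s''<s'/2$. Then $4^jH_j$ is of order $j^{s'-2s''}$ and tends to infinity.

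For (c), take $m=2$, $\Gamma(t)=(t,t^2)$, $A_r(\gamma)=\gamma_2-2r\gamma_1+r^2$, $\Psi(\tau)=\tau^2$, and $l_j=3^{-j}/6$. Then $16^jH_j\to\infty$. □

We finish by showing that Theorem 4.1 is strictly stronger than Theorem 2.1, even when the latter is applied to all critical arcs.

*Example* 5.4. Keep the curve $\Gamma$ and the set $S\subset\mathbb R^4$ of part (c), but use the first-order dynamics $\dot x_2=u$. Let $0<c<1/2$. By Corollary 4.2 and Lemma 5.2(i), the zero pair is not a weak local minimum.

Nevertheless, it satisfies the conclusion of Theorem 2.1. A critical arc has $\delta x_2\ge0$ and $\int_0^1\delta x_2\,dt\le0$, so $\delta x_2=0$ and $\delta u=0$. Take $\lambda=1$ and $d\mu=\xi\,dt$, where

$$\xi(t):=(2t,-1,0,-1)\ \text{ on }K,\qquad\xi(t):=(0,0,0,-1)\ \text{ off }K.$$

Each $t\in K$ is a limit of points $r_j\in T_j$, so (5.4) gives $\Phi\ge-A_t$. Since also $\Phi\ge0$, the vector $\xi(t)$ is normal to $S$ at $\hat k(t)$ for every $t$. These data extend to a multiplier, with $p_1=0$ and $p_2=1-t$, and (2.1) is trivial for the zero arc.

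For any other critical arc, we may assume that $|\delta x_1|=1$. Let $w\in V(\hat k,d|\mathrm{sel}_C(S))$. Using (5.4) at time $r_j$ with $\sigma=\varepsilon=\varepsilon_j$, we get

$$2r_jw_1(r_j)-w_2(r_j)-w_4(r_j)\le-1+O(\varepsilon_j).$$

Thus $\xi^Tw\le-1$ on $K$, while $\xi^Tw=-w_4\le0$ elsewhere. It follows that $2I_{\rm env}(\mu)\le-1<-2c=\mathcal L''$, so (2.1) holds strictly along every nonzero critical arc.
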